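# How Far the RSDD Algorithm Tolerates Uncoordinated Monotone Step-Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RSDD algorithm of Notarnicola and Notarstefano solves convex problems with separable cost and $S$ coupling constraints over a fixed undirected network, with a step-size common to all agents. We let each agent use its own nonincreasing step-size $\gamma_i(t)$, with $\sum_t\gamma_i(t)/t<\infty$, and determine when convergence survives. Call a set of agents persistent if it lies in a tree of the network whose smallest edge weight $\gamma_i(t)+\gamma_j(t)$ is not summable. RSDD solves all linear programs with $S$ coupling constraints if and only if every set of at most $S+1$ agents is persistent. It solves all convex problems, with $S$ arbitrary, if and only if the whole network is persistent. In particular, it can fail although every agent obeys the classical step-size rule. Two examples, which use particular initializations and choices of local multipliers, show that the summability threshold is sharp and that the criterion for linear programs fails for nonlinear problems with three coupling constraints.

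## 1. Introduction

In constraint-coupled optimization, agents with private costs and private decision variables share a number of resources. Notarnicola and Notarstefano (2017) introduced the Relaxation and Successive Distributed Decomposition method (RSDD) for this set-up. They stated its convergence in objective value under a common step-size that is square summable and not summable. The proof, and primal recovery without averaging, appear in (Notarnicola and Notarstefano, 2020). Camisa et al. (2021) extend the method to links activated independently at random, again with a common step-size.

The derivation of RSDD suggests that this coordination is unnecessary. Each edge carries two multipliers, one updated by each endpoint, and only their difference enters the local problems. Private step-sizes therefore give edge $(i,j)$ the symmetric weight $\gamma_i+\gamma_j$, and they do not move the fixed points. If they are constant multiples of one sequence, the known proof applies in a weighted norm. The question is what happens when their ratios are unbounded or oscillate.

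Uncoordinated step-sizes have been studied for smooth cost-coupled problems. Xu et al. (2015) and Nedić et al. (2017) treat constant ones, and Tian et al. (2020) treat diminishing ones driven by local clocks. These analyses rely on gradient tracking, whereas RSDD is a subgradient method on a nonsmooth function. Sharp last-iterate bounds for the subgradient method, such as those of Zamani and Glineur (2025) and Beretta et al. (2026), concern a scalar step-size. We know of no earlier necessary and sufficient condition for RSDD with private step-sizes.

The main contribution of this paper is such a condition, for nonincreasing step-sizes with $\sum_t\gamma_i(t)/t<\infty$. We prove a lower bound on the cost error of an explicit linear program, valid from the zero initialization for every choice of local multipliers. We then show that the obstruction it reveals is the only one. For linear programs with $S$ coupling constraints, exactly the sets of at most $S+1$ agents matter. For convex problems with $S$ unrestricted, the whole network matters.

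The number $S+1$ comes from Helly's theorem. The static principle that optimality for all small groups can imply global optimality is classical in exchange economies (Madden, 1975; Goldman and Starr, 1982). Its dynamic version is less automatic: we show that it holds for linear programs and can fail for nonlinear ones.

Section 2 fixes the set-up. Section 3 proves the lower bound and refutes a first guess at a convergence condition. Section 4 proves the matching convergence results and the main theorem. Section 5 gives two examples that delimit it.

## 2. Distributed Optimization Set-up and Preliminaries

### 2.1 Problem and algorithm

Agents $V=\{1,\dots,N\}$, $N\ge2$, communicate over a connected undirected graph with edge set $\mathcal E$ and neighbor sets $\mathcal N_i$. They want to solve

$$\min_{x_i\in X_i}\ \sum_{i=1}^N f_i(x_i)\quad\text{subj. to}\quad\sum_{i=1}^N g_i(x_i)\preceq0,\tag{1}$$

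where $g_i$ takes values in $\mathbb R^S$. The next assumption is in force throughout.

**Assumption 2.1.** Each $X_i$ is nonempty, compact and convex. Each $f_i$ and each component of $g_i$ is finite and convex. Some $\bar x_i\in X_i$ satisfy $\sum_i g_i(\bar x_i)\prec0$.

Let $f^\star$ be the optimal cost. The penalty $M$ always satisfies $M>\|\mu^\star\|_\infty$ for some dual solution $\mu^\star$. We call (1) a *linear program* if all $f_i,g_i$ are affine and all $X_i$ are polytopes.

> **RSDD with private step-sizes** (agent $i$, iteration $t=1,2,\dots$)
>
> **Gather** $\lambda_{ji}(t)$ from $j\in\mathcal N_i$ and set $y_i(t)=\sum_{j\in\mathcal N_i}(\lambda_{ji}(t)-\lambda_{ij}(t))$.
>
> **Compute** a primal-dual solution $((x_i(t),\rho_i(t)),\mu_i(t))$ of
> $$\min_{x_i\in X_i,\ \rho_i\succeq0}\ f_i(x_i)+M\mathbf 1^\top\rho_i\quad\text{subj. to}\quad g_i(x_i)\preceq y_i(t)+\rho_i.\tag{2}$$
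>
> **Gather** $\mu_j(t)$ and **update** $\lambda_{ij}(t+1)=\lambda_{ij}(t)-\gamma_i(t)(\mu_i(t)-\mu_j(t))$ for $j\in\mathcal N_i$.

The original algorithm has $\gamma_1=\dots=\gamma_N$. We call $y_i$ the *allocation* and $\mu_i$ the *price* of agent $i$. A *run* is any sequence generated by the algorithm, with any initialization and any choice among the solutions of (2). RSDD *solves* a problem if, for all admissible $M$ and all runs,

$$J(t):=\sum_i\big(f_i(x_i(t))+M\mathbf 1^\top\rho_i(t)\big)\to f^\star .$$

**Assumption 2.2.** Each $\gamma_i$ is nonnegative and nonincreasing, and $\bar\gamma:=\max_i\gamma_i$ satisfies $\sum_t\bar\gamma(t)/t<\infty$.

By the Cauchy–Schwarz inequality, the last condition is weaker than square summability.

### 2.2 Preliminaries

Let $p_i(y_i)$ be the optimal value of (2). Put $P(y)=\sum_ip_i(y_i)$ and $Y=\{y:\sum_iy_i=0\}$. Then $y(t)\in Y$ and $J(t)=P(y(t))$.

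**Lemma 2.3.** Each $p_i$ is finite and convex, and it is polyhedral for a linear program. The multipliers of (2) form the set $-\partial p_i(y_i)\subseteq[0,M]^S$. On $Y$, the function $P$ has compact sublevel sets and minimum $f^\star$.

*Proof.* The first two statements are standard perturbation duality. Compactness follows from $p_i(y_i)\ge M\mathbf 1^\top[-y_i]_+-\text{const}$. For $y\in Y$, the solutions of (2) satisfy $f^\star\le\sum_if_i(x_i)+\mu^{\star\top}\sum_i\rho_i$, so

$$P(y)-f^\star\ge(M-\|\mu^\star\|_\infty)\sum_i\mathbf 1^\top\rho_i\ge0.\tag{3}$$

The value $f^\star$ is attained at $y_i=g_i(x_i^\star)-\frac1N\sum_jg_j(x_j^\star)$, where $x^\star$ solves (1). ∎

By (3), $J(t)\to f^\star$ implies that $\rho_i(t)\to0$ and that every limit point of $x(t)$ solves (1).

With the edge weights $w_{ij}=\gamma_i+\gamma_j$, the allocations obey

$$y_i(t+1)=y_i(t)+\sum_{j\in\mathcal N_i}w_{ij}(t)\big(\mu_i(t)-\mu_j(t)\big).\tag{4}$$

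Orient each edge $e=(i,j)$ and put $z_e=\lambda_{ji}-\lambda_{ij}$ and $v_e=\mu_j-\mu_i$. Then $y=Bz$ for the block incidence matrix $B$. With $F(z)=P(Bz)$,

$$z_e(t+1)=z_e(t)-w_e(t)v_e(t),\qquad v(t)\in\partial F(z(t)).$$

We fix $L$ such that all subgradients of $F$ have $\ell_1$ norm at most $L$.

We use two forms of Cauchy condensation. If $a(t)\ge0$ is nonincreasing, then $\sum_{2^n\le t}2^na(2^n)\le2\sum_{r\le t}a(r)$. If moreover $\sum_ta(t)=\infty$, then $\sum_t\min\{a(t),c/t\}=\infty$ for every $c>0$. We also need the following bound on scaled projections.

**Proposition 2.4** (Stewart, 1989; Todd, 1990). If $A$ has full column rank, then $WA(A^\top WA)^{-1}$ is bounded uniformly over positive definite diagonal matrices $W$.

Consequently, for given vectors $a_1,\dots,a_K$ there is $\chi$ such that, for all $I\subseteq\{1,\dots,K\}$ and all such $W$,

$$d\in W\operatorname{span}\{a_k:k\in I\}\ \Longrightarrow\ \|d\|_\infty\le\chi\max_{k\in I}|a_k^\top d|.\tag{5}$$

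## 3. Towards a Condition on Private Step-Sizes

In this section we identify an obstruction to convergence and show that the most natural step-size rule does not exclude it.

### 3.1 A lower bound

**Definition 3.1.** For $T\subseteq V$ with $|T|\ge2$, let
$$\beta_T(t)=\max_{\mathcal H}\min_{e\in\mathcal H}w_e(t),$$
where $\mathcal H$ ranges over the subtrees of the graph that contain $T$. The set $T$ is *persistent* if $\sum_t\beta_T(t)=\infty$. Singletons are persistent by convention.

Since there are finitely many trees, $T$ is persistent exactly when a single tree containing $T$ has nonsummable minimum weight.

Suppose $2\le|T|\le S+1$. Choose a buyer $b\in T$, a surjective map $o:\{1,\dots,S\}\to T\setminus\{b\}$, and $R>0$. Agent $o(s)$ owns $R$ units of resource $s$, and the buyer needs all resources in equal amounts:

$$\begin{aligned}&X_b=[-R,2R],\quad f_b(x)=-x,\quad g_b(x)=x\mathbf 1;\\&X_i=\{0\},\quad f_i=0,\quad g_{is}=\begin{cases}-R&\text{if }i=o(s)\\0&\text{otherwise}\end{cases}\qquad(i\ne b).\end{aligned}\tag{6}$$

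This linear program has $f^\star=-R$, and every $M>1$ is admissible.

**Proposition 3.2.** Let the $\gamma_i$ be nonnegative and nonincreasing, and let $M>1$. Every run on (6) with $\lambda_{ij}(1)=0$ satisfies

$$J(t)-f^\star\ \ge\ R-C\sum_{r=1}^t\Big(\beta_T(r)+\frac{\bar\gamma(r)}r\Big),$$

where $C$ depends only on $N$, $S$ and $M$.

*Proof.* By (4), iteration $t$ changes each coordinate $y_{is}$ by at most $\kappa(t):=2NM\bar\gamma(t)$. A coordinate with price $0$ cannot increase, and one with price $M$ cannot decrease. Define

$$m(t)=\max_{r\le t}\min_sy_{bs}(r)\ge0 .$$

Since $p_b(y_b)\ge-\min_sy_{bs}$ and the other $p_i$ are nonnegative, $J(t)\ge-m(t)$. It remains to bound $m$.

Call a *stock* any of the sequences

$$[y_{is}]_+\ \text{ and }\ [-y_{is}]_+\quad(i\notin\{b,o(s)\}),\qquad\delta_s:=[y_{bs}-m]_+ .$$

For $i\notin\{b,o(s)\}$, the price $\mu_{is}$ is $0$ if $y_{is}>0$ and $M$ if $y_{is}<0$. Since $M>1$, the buyer chooses $x_b\le\max\{\min_sy_{bs},-R\}\le m$. Thus $\delta_s>0$ makes its $s$-th constraint slack and forces $\mu_{bs}=0$. Every stock $\xi$ therefore satisfies $\xi(1)=0$ and $\xi(t+1)\le\max\{\xi(t),\kappa(t)\}$. It follows that $\hat\xi:=\max\{\xi,\kappa\}$ is nonincreasing, and that

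$$|\xi(t_1)-\xi(t_0)|\le\hat\xi(t_0)-\hat\xi(t_1)+\kappa(t_0)\qquad(t_0\le t_1).\tag{7}$$

Let $\Xi$ be the sum of $\hat\xi$ over all stocks. It is nonincreasing, and $\Xi(1)\le2NS\kappa(1)$.

Fix $t_0$. The edges with $w_e(t_0)>\beta_T(t_0)$ do not connect $T$, so the component $U$ of $b$ in this subgraph misses some owner $o(s)$. Edges leaving $U$ have weight at most $\beta_T(t_0)$ from time $t_0$ on. Hence, for $t_0\le t_1\le2t_0$,

$$\sum_{i\in U}\big(y_{is}(t_1)-y_{is}(t_0)\big)\le N^2Mt_0\beta_T(t_0).\tag{8}$$

If $m(2t_0)>m(t_0)$, choose $t_1\in(t_0,2t_0]$ with $\min_{s'}y_{bs'}(t_1)=m(2t_0)$. Then $y_{bs}(t_1)=m(2t_0)+\delta_s(t_1)$, while $y_{bs}(t_0)\le m(t_0)+\delta_s(t_0)$. For the other agents of $U$, the coordinate $y_{is}$ is a difference of two stocks. So (7) and (8) give

$$m(2t_0)-m(t_0)\le N^2Mt_0\beta_T(t_0)+\Xi(t_0)-\Xi(2t_0)+2N\kappa(t_0).$$

This also holds if $m(2t_0)=m(t_0)$. Sum over $t_0=2^n\le t$ and apply condensation to $\beta_T(r)$ and to $\bar\gamma(r)/r$. ∎

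Under Assumption 2.2, if $T$ is not persistent, a large $R$ keeps $J(t)-f^\star$ bounded away from zero.

### 3.2 A tentative condition

Call private step-sizes *classical* if each $\gamma_i$ is nonnegative, nonincreasing, square summable and not summable. One might expect this to suffice, since every edge then receives infinite total weight.

**Lemma 3.3.** If $T\subseteq\{i\}\cup\mathcal N_i$ for some $i$, then $T$ is persistent for all classical step-sizes. On every graph there are classical step-sizes for which no other set is persistent.

*Proof.* All edges at $i$ have weight at least $\gamma_i$, which proves the first claim.

For the second, divide time into phases of lengths $\ell_n=2^{n^2}$. In phase $n$, the agent $i\equiv n\pmod N$ uses $1/\ell_n$ and all others use $1/\ell_{n+1}$. These step-sizes are classical. If $T\not\subseteq\{i\}\cup\mathcal N_i$, every tree containing $T$ has an edge not incident to $i$. If this holds for all $i$, then $\sum_t\beta_T(t)\le2\sum_n\ell_n/\ell_{n+1}<\infty$. ∎

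Thus classical step-sizes can fail already on a path with four agents and one coupling constraint.

## 4. Exact Thresholds for Convergence

We now show that nonpersistent sets are the only obstruction. Assumption 2.2 holds throughout this section, and we fix a run. Constants $C$ and $O(\cdot)$ terms do not depend on any time index.

### 4.1 Regularized iterates

The weights may decay arbitrarily fast, so we first bound them from below. Put

$$\hat w_e(t)=w_e(t)+\frac1{t(t+1)},\qquad\hat z(t)=z(t)+\sum_{r\ge t}\frac{v(r)}{r(r+1)},\qquad\epsilon_t=\bar\gamma(t)+\frac1t .$$

Let $W_t$ be the diagonal matrix with blocks $\hat w_e(t)I_S$, and let $\phi(t)=F(\hat z(t))\ge f^\star$. Then

$$\hat z(t+1)=\hat z(t)-W_tv(t),\qquad\|\hat z(t)-z(t)\|\le\frac Lt,\qquad\frac1{t(t+1)}\le\hat w_e(t)\le2\epsilon_t .$$

In particular $\phi(t)=J(t)+O(\epsilon_t)$, and one iteration changes $\hat z$ and $\phi$ by $O(\epsilon_t)$. Write $\|d\|_t^2=d^\top W_t^{-1}d$. Expanding the square and using the subgradient inequality at $z(t)$ gives, for all $u$,

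$$\|\hat z(t+1)-u\|_t^2\le\|\hat z(t)-u\|_t^2-2\big(\phi(t)-F(u)\big)+C\epsilon_t.\tag{9}$$

Let $H_t=1+\frac12+\dots+\frac1t$ and $\omega_t=\sum_{r\ge t}(\epsilon_r-\epsilon_{r+1})H_r$. Since $\omega_1=\sum_t\epsilon_t/t<\infty$, we have $\epsilon_t\le\omega_t\to0$. Writing $\epsilon_t=\sum_{r\ge t}(\epsilon_r-\epsilon_{r+1})$ and exchanging sums shows that, for $c_t\ge0$,

$$\sum_{r\le t}c_r\le CH_t\ \text{ for all }t\quad\Longrightarrow\quad\sum_{t\ge t_0}c_t\epsilon_t\le C\omega_{t_0}.\tag{10}$$

### 4.2 Descent on persistent sets

The gain that the agents of $T$ can obtain by trading among themselves is

$$\Gamma_T(y)=\max\{P(y)-P(y+\delta):\ \delta\in Y,\ \delta_i=0\text{ for }i\notin T\}.$$

The next proof uses a Moreau envelope as a Lyapunov function, as in (Davis and Drusvyatskiy, 2019). Its parameter shrinks towards the final time, which parallels the moving comparison points of Zamani and Glineur (2025). Here the parameter must also absorb the changes of metric.

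**Lemma 4.1.** The sequence $J(t)$ converges, and $\liminf_t\Gamma_T(y(t))=0$ for every persistent $T$.

*Proof.* Fix a final time $t_1$. For $t\le t_1$ define

$$\zeta_t=\frac{\prod_e\hat w_e(t)}{t(t+1)},\qquad Z_t=\sum_{r=t}^{t_1}\zeta_r,\qquad h_t=\frac{Z_t}{\zeta_t}.$$

Then $1\le h_t\le t+1$ and $h_{t_1}=1$. Since $\zeta_t/\hat w_e(t)$ is nonincreasing for every $e$,

$$h_{t+1}W_{t+1}\succeq(h_t-1)W_t\qquad(t<t_1).\tag{11}$$

For $r<t_1$ we have $1/h_r\le\log(Z_r/Z_{r+1})$. Also $Z_1\le2\zeta_1$, and $Z_t\ge\zeta_t$ is bounded below by a fixed power of $1/(t(t+1))$. Hence

$$\sum_{r\le t}\frac1{h_r}\le1+\log\frac{2\zeta_1}{\zeta_t}\le CH_t\qquad(t\le t_1).\tag{12}$$

Let

$$\Phi_t=\min_u\Big\{F(u)+\frac{\|\hat z(t)-u\|_t^2}{2h_t}\Big\},\qquad\Delta_t=\phi(t)-\Phi_t .$$

Lipschitz continuity gives $0\le\Delta_t\le L^2h_t\epsilon_t$. We claim that

$$\Phi_{t+1}\le\Phi_t-\frac{\Delta_t}{h_t}+\frac{C\epsilon_t}{h_t}\qquad(t<t_1).\tag{13}$$

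If $h_t\le2$, this follows from $\Phi_{t+1}\le\phi(t+1)\le\phi(t)+C\epsilon_t$ and $\Delta_t=O(\epsilon_t)$. If $h_t>2$, let $u$ attain $\Phi_t$. By (11) and (9),

$$\Phi_{t+1}\le F(u)+\frac{\|\hat z(t+1)-u\|_t^2}{2(h_t-1)}\le\Phi_t-\frac{\Delta_t}{h_t-1}+\frac{C\epsilon_t}{h_t-1},$$

and (13) follows again. Summing (13) and using (10) and (12), we obtain

$$J(t_1)\le J(t_0)-\sum_{t=t_0}^{t_1-1}\frac{\Delta_t}{h_t}+C\omega_{t_0}\qquad(t_0\le t_1).\tag{14}$$

So $J$ is bounded and $\limsup J\le\liminf J$. Thus $J(t)$ converges, and $y(t)$ is bounded by Lemma 2.3.

Now let $T$ be persistent, with $|T|\ge2$. Choose a tree $\mathcal H$ containing $T$ for which $\underline w(t)=\min_{e\in\mathcal H}w_e(t)$ is not summable. Suppose that $\Gamma_T(y(t))\ge2c>0$ for all large $t$. The maximizers $\delta$ are bounded by Lemma 2.3, and each can be routed along $\mathcal H$. So for all $t$ beyond some $t_0$ there is $d_t$, supported on $\mathcal H$, with $\|d_t\|_2\le D$ and $F(\hat z(t)+d_t)\le\phi(t)-c$. Here $D>0$ is a constant.

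Take $u=\hat z(t)+\theta d_t$ with $\theta=\min\{1,ch_t\underline w(t)/D^2\}$. Convexity gives

$$\Delta_t\ge\theta c-\frac{\theta^2D^2}{2h_t\underline w(t)}\ge\frac{\theta c}2,\qquad\text{so}\qquad\frac{\Delta_t}{h_t}\ge\frac c2\min\Big\{\frac1{t+1},\frac{c\,\underline w(t)}{D^2}\Big\}.$$

The last bound does not depend on $t_1$ and is not summable. Letting $t_1\to\infty$ in (14) contradicts $J\ge f^\star$. ∎

### 4.3 Convergence of the allocations for linear programs

Different persistent sets may be nearly optimal at different times. To apply Helly's theorem, we need them to be optimal at the same point.

The induction below, on the number of affine pieces visited, is in the spirit of the perceptron cycling theorem (Block and Levin, 1970). For a constant scalar step-size, Beretta et al. (2026) prove a bound like Step 2 for all convex Lipschitz functions. We need bounds that are uniform over diagonal scalings, and (5) provides them.

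**Lemma 4.2.** If (1) is a linear program, then $y(t)$ converges.

*Proof.* Write $F(z)=\max_k(a_k^\top z+c_k)$ with finitely many pieces and $\|a_k\|_1\le L$. Let $I(t)$ be the set of pieces active at $z(t)$, so that $v(t)\in\operatorname{conv}\{a_k:k\in I(t)\}$. Let $I[t_0,t_1]$ be the union of these sets over an interval. The slacks

$$\sigma_k(t)=\phi(t)-a_k^\top\hat z(t)-c_k\ge0$$

are $2L$-Lipschitz in $\hat z(t)$, and $\sigma_k(t)=O(\epsilon_t)$ for $k\in I(t)$. Distances in this proof are in the maximum norm.

Call $[t_0,t_1]$ *calm* if $\hat w_e(t_0)\le(1+\theta)\hat w_e(t_1)$ for all $e$, where $\theta>0$ is fixed below. Subintervals of calm intervals are calm. Let $\operatorname{diam}$ be the diameter of $\hat z$ on the interval, let $\operatorname{osc}=\max\phi-\min\phi$ there, and let $\epsilon=\epsilon_{t_0}$. For $t\in[t_0,t_1]$ put

$$d(t)=-W_t\sum_{r=t_0}^{t-1}v(r)=\sum_{r=t_0}^{t-1}W_tW_r^{-1}\big(\hat z(r+1)-\hat z(r)\big).$$

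The diagonal entries of $I-W_tW_r^{-1}$ lie in $[0,\theta]$ and are nonincreasing in $r$. Abel's inequality gives

$$\|d(t)-(\hat z(t)-\hat z(t_0))\|\le\theta\operatorname{diam}.\tag{15}$$

*Step 1. If $\theta(\chi L+1)\le1/4$, then $\operatorname{diam}\le C_1(\operatorname{osc}+\epsilon)$ on calm intervals, with $C_1$ independent of $\theta$.*

We use induction on the size of $I=I[t_0,t_1]$. Let $t'$ be the first time with $I[t_0,t']=I$. The interval $[t_0,t'-1]$ is empty or involves fewer pieces. By the induction hypothesis and one more iteration, $\hat z$ has diameter $O(\operatorname{osc}+\epsilon)$ on $[t_0,t']$. Every $k\in I$ is active somewhere in this interval, so $\sigma_k(t_0)=O(\operatorname{osc}+\epsilon)$.

For $t\ge t'$, the same argument run backwards from $t$ gives $\sigma_k(t)=O(\operatorname{osc}+\epsilon)$ for all $k\in I$. Hence

$$a_k^\top(\hat z(t)-\hat z(t_0))=\phi(t)-\phi(t_0)-\sigma_k(t)+\sigma_k(t_0)=O(\operatorname{osc}+\epsilon).$$

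Since $d(t)\in W_t\operatorname{span}\{a_k:k\in I\}$, (5) and (15) yield

$$\|\hat z(t)-\hat z(t_0)\|\le O(\operatorname{osc}+\epsilon)+\theta(\chi L+1)\operatorname{diam}.$$

This bound also holds for $t<t'$. The diameter is at most twice the largest left-hand side, so the last term can be absorbed.

*Step 2. If also $\theta LC_1\le1/2$, then $\phi(t_1)-\phi(t_0)\le C\epsilon$ on calm intervals.*

Again we use induction on $|I|$. Let $\Delta=\phi(t_1)-\phi(t_0)>0$. Passing to the subinterval with the largest increase, we may assume $\phi(t_0)\le\phi\le\phi(t_1)$ throughout, so that $\operatorname{osc}=\Delta$.

Let $t'$ be the last time with $I[t',t_1]=I$. By the induction hypothesis and one more iteration, $\phi(t_1)-C\epsilon\le\phi\le\phi(t_1)$ on $[t',t_1]$. Step 1, applied to that interval, gives $\sigma_k(t_1)=O(\epsilon)$ for all $k\in I$. By (15) and Step 1,

$$a_k^\top d(t_1)\ge\Delta-\sigma_k(t_1)-\theta LC_1(\Delta+\epsilon)\ge\Delta/2-C\epsilon\qquad(k\in I).$$

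The vector $\bar v=\sum_{r=t_0}^{t_1-1}v(r)$ is a nonnegative combination of these $a_k$ with positive total weight, and $\bar v^\top d(t_1)=-\bar v^\top W_{t_1}\bar v\le0$. So $a_k^\top d(t_1)\le0$ for some $k\in I$, and $\Delta\le2C\epsilon$.

*Step 3.* Fix such a $\theta$. By Step 2, $\operatorname{osc}\le\phi(t_0)-\phi(t_1)+2C\epsilon$ on calm intervals. Partition time greedily into maximal calm intervals $[\tau_n,\tau_{n+1}-1]$. These are finite because $\hat w_e\to0$. By Step 1, the diameter of $\hat z$ on $[\tau_n,\tau_{n+1}]$ is at most

$$C_1\big(\phi(\tau_n)-\phi(\tau_{n+1})\big)+C\epsilon_{\tau_n}.$$

The product $\prod_e\hat w_e$ drops by a factor of at least $1+\theta$ from $\tau_n$ to $\tau_{n+1}$, and it is bounded below by a fixed power of $1/(t(t+1))$. So at most $CH_t$ of the $\tau_n$ lie in $[1,t]$, and $\sum_n\epsilon_{\tau_n}<\infty$ by (10). Since $\phi\ge f^\star$, the diameters are summable. Hence $\hat z(t)$, $z(t)$ and $y(t)$ converge. ∎

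### 4.4 Main result

**Theorem 4.3.** Fix a connected undirected graph and step-sizes satisfying Assumption 2.2.

1. For each $S\ge1$, RSDD solves every linear program with $S$ coupling constraints if and only if every set of at most $S+1$ agents is persistent.
2. RSDD solves every problem (1), with any number of coupling constraints, if and only if $V$ is persistent.

*Proof.* Necessity follows from Proposition 3.2 with $M=2$ and $R$ large. In part 2, take $T=V$ and $S=N-1$.

Sufficiency in part 2 follows from Lemma 4.1, because $\Gamma_V(y(t))=J(t)-f^\star$.

For part 1, Lemma 4.2 gives $y(t)\to\bar y$. Each $\Gamma_T$ is a supremum of continuous functions, hence lower semicontinuous. By Lemma 4.1, $\Gamma_T(\bar y)=0$ whenever $|T|\le S+1$. By the Lagrange multiplier rule, $\Gamma_T(\bar y)=0$ is equivalent to

$$\bigcap_{i\in T}\partial p_i(\bar y_i)\ne\emptyset .$$

The sets $\partial p_i(\bar y_i)$ are convex subsets of $\mathbb R^S$, so by Helly's theorem all $N$ of them intersect. Thus $\Gamma_V(\bar y)=0$, and $J(t)\to P(\bar y)=f^\star$. ∎

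For example, RSDD solves every problem if each agent picks any $\gamma_i(t)=c_it^{-\alpha_i}$ with $c_i>0$ and $\alpha_i\in(0,1]$. With Lemma 3.3, the theorem also identifies the networks on which classical step-sizes need no coordination.

**Corollary 4.4.** RSDD solves every linear program with $S$ coupling constraints, for all classical private step-sizes, if and only if every set of at most $S+1$ agents lies in some $\{i\}\cup\mathcal N_i$. It solves every problem (1), for all such step-sizes, if and only if some agent is adjacent to all the others.

For $S=1$ the first condition says that the diameter is at most two. On the 4-cycle it holds for $S=2$ and fails for $S=3$.

Every value of $S$ is the exact limit for some graph. Take a clique $k_1,\dots,k_{S+2}$ and further agents $k'_1,\dots,k'_{S+2}$, and join $k_i$ to $k'_j$ when $i\ne j$. Any $S+1$ agents miss some $k_i'$ and so lie in the closed neighborhood of $k_i$. No closed neighborhood contains all the $k'_j$.

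## 5. Two Limiting Examples

Both examples use star graphs, with agents numbered from the hub $0$. They specify the initial allocation, which can be any point of $Y$, and they choose among the multipliers of (2) when these are not unique.

### 5.1 The summability threshold is sharp

For a common step-size, the conditions $\gamma(t)\to0$ and $\sum_t\gamma(t)=\infty$ suffice, by the classical theory of subgradient methods with bounded solution sets (Shor, 1985, Ch. 2). For private step-sizes they do not. One agent with a relatively large step-size can sustain a price oscillation, which the others turn into a flow of resource against the price difference.

Consider the star with leaves $1,2,3$ and the problem

$$\min\ -2x_2-x_3\quad\text{subj. to}\quad x_2,x_3\in[-1,1],\quad x_2+x_3\le0.\tag{16}$$

Here $g_2=x_2$ and $g_3=x_3$, while agents $0$ and $1$ have $f_i=g_i=0$. The optimal cost is $f^\star=-1$.

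**Theorem 5.1.** Let $\alpha(t)>0$ be nonincreasing with $\sum_t\alpha(t)/t=\infty$, and let $M\ge23$. There are nonincreasing step-sizes $\gamma_i\le\alpha$, tending to zero and with $\sum_t\min_i\gamma_i(t)=\infty$, for which some run on (16) has $J(t)\to f^\star+1$.

*Proof.* While $|y_2|,|y_3|<1$, the prices of agents $2$ and $3$ are $2$ and $1$. Agents $0$ and $1$ have price $0$ at a positive allocation, and may take any price in $[0,M]$ at allocation zero.

Divide time into phases $j=1,2,\dots$ of length $100^j$. Cycle $n$ consists of phases $2n-1$ and $2n$. Put

$$\delta_n=\min\{\alpha(100^{2n+1}),\,1/(20n)\}.$$

By condensation, $\sum_n\delta_n=\infty$. In a phase of length $\ell$ in cycle $n$, write $\delta=\delta_n$ and set $\gamma_1=\delta$ and $\gamma_0=\delta/(2\ell)$. The step-sizes $\gamma_2,\gamma_3$ will be constant in the phase, with

$$w_{02},w_{03}\in[\delta/\ell,\,16\delta/\ell].\tag{17}$$

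Any such choice has all the stated properties. We arrange that cycle $n$ starts at $y=(10\delta,0,-5\delta,-5\delta)$.

*First phase.* Set $w_{02}=w_{03}=a:=\delta/\ell$ and write $w=w_{01}$. Group the iterations in pairs. At the start of a pair, $y_1=0$. Put $\pi=(y_0-3a)/w$.

In the first iteration choose $(\mu_0,\mu_1)=(0,\pi)$. This leads to $y_0=0$ and $y_1=w\pi$. In the second choose $(\mu_0,\mu_1)=(\pi,0)$, which restores $y_1=0$. Over the pair, $y_2$ decreases by $a(\pi-4)$, $y_3$ decreases by $a(\pi-2)$, and $\pi-3$ is multiplied by $1+2a/w\le1+2/\ell$.

Initially $\pi\in[9,10]$, and there are $\ell/2$ pairs. So $9\le\pi\le3+7e<23$ throughout, and these prices are admissible. In total, $y_2$ decreases by an amount in $[2.5\delta,9.5\delta]$ and $y_3$ by an amount in $[3.5\delta,10.5\delta]$.

*Second phase.* Choose $\mu_0=\mu_1=0$. Then $y_1$ stays zero, and each iteration increases $y_2$ by $2w_{02}$ and $y_3$ by $w_{03}$. Choose the weights so that both end at $-5\delta_{n+1}$. The required increases lie in $[2.5\delta,14.5\delta]$ and $[3.5\delta,15.5\delta]$, so (17) holds. Also $y_0=-y_2-y_3$ stays positive.

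Throughout cycle $n$ we have $|y_2|,|y_3|\le16\delta_n<1$ and $y_0,y_1\ge0$. Hence $y(t)\to0$ and $J(t)\to P(0)=0$. ∎

So the bound $\gamma_i(t)\le1/\log^{c}(t+1)$ can replace the summability in Assumption 2.2 if $c>1$, but not if $c=1$.

### 5.2 Nonlinear costs defeat the Helly bound

With curved costs, a unit of resource can circulate forever, always sitting at an agent that is currently cut off. The construction relies on nonconvergent block descent, a phenomenon exhibited for smooth convex functions by Bolte and Pauwels (2022).

**Theorem 5.2.** For every $r\ge2$ there are a star graph, nonincreasing square-summable step-sizes, and a problem (1) with $S=3$ such that the following holds. Every set of at most $r$ agents is persistent, but for all sufficiently large $M$ some run has $\lim_tJ(t)\ge f^\star+1/2$.

*Proof.* Take an even $n>r$. The leaves are the *holders* $1,\dots,n$ and a buyer $b$. Set $\gamma_0=0$. Denote the first coordinate of $y_i$ by $\xi_i$. Write $y_k=(\xi_k,u_k,u_k')$ for odd holders and $y_k=(\xi_k,u_k',u_k)$ for even ones.

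Let $X_i=[-2,2]^3$, $g_i(x)=x$ and $f_i(x)=\psi_i(x)-3\cdot\mathbf 1^\top x$, where

$$\psi_0=2\|\cdot\|_1,\qquad\psi_b=-\xi_b,\qquad\psi_k=\frac{u_k^2}{4-[\xi_k]_+}+2[-\xi_k]_++2|u_k'| .$$

These functions are convex and Lipschitz on the box, so they extend to finite convex functions on $\mathbb R^3$. Taking $x=0$ shows $f^\star\le0$.

In the interior of the box, their subgradients have entries in $[-2,2]$. There, for $M\ge6$, we have $p_i=f_i$, and the prices are $3\cdot\mathbf 1-\nu_i$ with $\nu_i\in\partial\psi_i(y_i)$. Hence $J=\sum_i\psi_i(y_i)\ge-\xi_b$, and each leaf moves by $-\gamma_i(\nu_i-\nu_0)$.

*The run.* Start from $y_0=0$, $\xi_1=1$, $\xi_k=0$ for the other holders, $u_k=1/n$, $u_k'=0$ and $y_b=(-1,-\frac12,-\frac12)$. Choose subgradients as follows.

- The first entry $\nu_{k1}$ of a holder is $-2$ if $\xi_k\le0$. Otherwise it is $u_k^2/(4-\xi_k)^2\in[u_k^2/16,u_k^2/4]$.
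- The $u_k$-entry is the partial derivative, which lies in $[u_k/2,u_k]$ for $u_k>0$.
- In each coordinate, the hub takes the $\gamma_i$-weighted average over the leaves for which that coordinate is not $u'$. The remaining leaves copy the hub.

This keeps $y_0=0$ and $u_k'=0$, so the choices are admissible. For step-sizes below $1$, each $u_k$ stays positive. The last two coordinates of $y_b$ never decrease, so $\sum_ku_k\le1$. Each coordinate of a leaf moves by at most $4\gamma_i$ per iteration, and a nonpositive $\xi_k$ never decreases.

A *phase* of duration $\tau\ge1$ has $\lceil\tau/\alpha\rceil$ iterations. Some leaves are active and use step-size $\alpha$, and the others use $\alpha'\in(0,\alpha]$. We choose $\tau$ first, then $\alpha$, then $\alpha'$. In the $j$-th phase, $\alpha$ is below all earlier step-sizes of the leaves and $\tau\alpha\le2^{-j}$. This ensures monotonicity and square summability. Write $o(1)$ for quantities that can be made arbitrarily small by the choice of $\alpha$ and then $\alpha'$. Inactive leaves move by $o(1)$ in a phase.

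Let $E_k=|\xi_k-1|+\sum_{l\ne k}|\xi_l|$, where $l$ ranges over holders. Initially $E_1=0$. Suppose $E_k<1/2$, and let $k'$ be the next holder in cyclic order, which has the opposite parity. A *round* consists of the following two phases.

*First phase: all leaves except $k$ are active.* The buyer contributes $-1$ to the average $\nu_{01}$, and $\sum_lu_l^2/4<1$. So $\nu_{01}<0$, and every positive $\xi_l$ with $l\ne k$ decreases. Thus $|\xi_l|$ never exceeds the larger of its initial value and $4\alpha$, and $E_k$ grows by $o(1)$.

The sum of the $u_l$ over holders with the parity of $k'$ is multiplied by at most $1-\alpha/(n+2)$ per iteration. Meanwhile $u_k$ changes by $o(1)$. For $\tau$ large, the phase ends with $u_{k'}\le u_k/8$.

*Second phase: only $k$ and $k'$ are active.* Let $u$ be the initial value of $u_k$, and take $\tau=80/u^2$. Since $y\in Y$, each of $u_k$, $u_{k'}$ and $\xi_k+\xi_{k'}$ changes by $o(1)$. Whenever $\xi_k>0$,

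$$\nu_{k1}-\nu_{01}=\tfrac12(\nu_{k1}-\nu_{k'1})+o(1)\ge\tfrac12\Big(\frac{u^2}{16}-\frac{u^2}{256}\Big)-o(1)\ge\frac{u^2}{40}.$$

So $\xi_k$, which starts in $(1/2,3/2)$, decreases into $[-4\alpha,4\alpha]$ during the phase and stays there.

At the end of the round, $E_{k'}$ exceeds the initial value of $E_k$ by at most $o(1)$. The same estimates keep all allocations in the interior of the box. Repeat the rounds cyclically, with the errors summing to less than $1/2$. At the start of every round,

$$J\ge-\xi_b=\sum_l\xi_l\ge1/2,$$

and $J(t)$ converges by Lemma 4.1.

Finally, a set $T$ of at most $r$ agents misses some holder $k$. Each first phase in which $k$ is inactive adds at least $\tau\ge1$ to $\sum_t\beta_T(t)$. Hence $T$ is persistent. ∎

By Theorem 4.3, these same step-sizes solve every linear program with at most $r-1$ coupling constraints.

## 6. Conclusions

The common step-size of RSDD can be replaced by private nonincreasing ones satisfying $\sum_t\gamma_i(t)/t<\infty$, and this summability threshold is sharp. Within this class, linear programs with $S$ coupling constraints require exactly that all sets of at most $S+1$ agents be persistent. General convex problems, with $S$ unrestricted, require exactly that the whole network be persistent.

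Two questions remain open. For nonlinear problems with a fixed $S<N-1$, Theorem 4.3 gives a necessary condition and a sufficient one, but they differ. Theorem 5.2 shows that the necessary one is not sufficient for $S=3$, and we do not know whether it is for $S=1$ or $S=2$. We also do not know whether the examples of Section 5 survive a prescribed rule for choosing multipliers. Proposition 3.2, and with it the necessity in Theorem 4.3, holds for every such rule.
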